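# A Spectral Index for the Proximal Cost of a Class of Nonsmooth Convex-Concave Saddle-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many proximal steps are needed to solve a structured saddle-point problem whose coupling matrix is fixed and known, when all other computations are free. The smooth term is assumed strongly convex and the matrix injective. The answer is governed by an integer $\mathfrak h$ computed from singular values. We give a method that reaches any small enough accuracy $\varepsilon$ in $O(\mathfrak h\ln(1/\varepsilon))$ proximal steps. For a fixed number of nonsmooth terms and $\mathfrak h$ above a constant, no deterministic method improves on this by more than a factor $O(\ln\mathfrak h)$, whatever step sizes it uses.

**Keywords:** Saddle-point problems, proximal maps, oracle complexity, cutting planes.

## 1 Introduction

This paper concerns the saddle-point model of Drori, Sabach and Teboulle [6], in which a smooth function $f$ is coupled to nonsmooth functions $g_1,\dots,g_m$ through a linear map $\mathcal A$. Their PAPC algorithm accesses each $g_i$ through its own proximal map, with its own step size. It thereby avoids the proximal map of a sum of compositions with linear maps, which they regard as much harder to compute. We ask how much harder it is, for a given $\mathcal A$. More generally, if $f$ and $\mathcal A$ are completely known, how many proximal steps does the saddle-point problem require?

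We work with $f$ strongly convex and $\mathcal A$ injective, a setting in which PAPC converges linearly [3]. To review what is known, take $m=1$, and let $d$ be the dimension and $\kappa$ the condition number of the dual problem. Peaceman-Rachford splitting needs $O(\sqrt\kappa)$ proximal steps per digit of accuracy [7]; see also [4, 14] for accelerated primal-dual schemes. Cutting-plane methods need $O(d)$ oracle calls per digit [9, 12], and have been extended to sums in [5]. A third approach reduces the proximal map in a metric that is diagonal up to rank $r$ to an equation in $r$ unknowns [2]. Solving this equation inside a splitting method multiplies the two costs. The lower bounds of [13, 14] count matrix-vector products for a matrix chosen by the adversary, and those of [16] allow proximal steps but let the dimension grow with their number. None of these results identifies the cost of a given matrix.

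We show that this cost is governed by an index $\mathfrak h$. For $m=1$ and $f=\frac12\|\cdot-x\|^2$, it is the largest $k$ such that the $k$-th largest singular value of $\mathcal A$ is at least $k$ times the $k$-th smallest. It never exceeds $\min\{d,\sqrt\kappa\}$ and can be far smaller: for the difference operator, $d$ and $\sqrt\kappa$ have the same order, while $\mathfrak h$ has order $\sqrt d$.

Section 2 defines the index and the algorithm. Section 3 proves that $O(\mathfrak h)$ proximal steps per digit suffice. It also proves that deterministic methods need $\Omega(\mathfrak h/(m^2\ln\mathfrak h))$ steps per digit, once $\mathfrak h$ exceeds a threshold depending on $m$. Section 4 gives applications, including an upper bound without strong convexity or injectivity. Only proximal steps are counted, and we make no claim about arithmetic cost.

The upper bound is a nonlinear analogue of the fact that large outlying eigenvalues cost the conjugate gradient method one step each [1]. It combines centers of gravity [9, 12] with a Gaussian margin argument of the kind used in learning theory [8]. The lower bound uses two ideas of Nemirovsky and Yudin [11], adaptively chosen orthogonal directions and nested rescaled instances. The first was adapted to proximal oracles in [16].

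**Notation.** The $k$-th largest singular value and eigenvalue are $s_k(\cdot)$ and $\lambda_k(\cdot)$. For $M\succ0$ we write $\|z\|_M^2=\langle z,Mz\rangle$ and $\operatorname{prox}_M^h(x)=\operatorname{argmin}_v\{h(v)+\frac12\|v-x\|_M^2\}$. When $M=\sigma^{-1}I$ we write $\operatorname{prox}^h_\sigma$. The closed Euclidean ball is $\mathbb B(z,R)$.

## 2 The Saddle-Point Model and The Algorithm

### 2.1 The Saddle-Point Problem

The model of [6] is

$$\text{(M)}\qquad \min_{u\in\mathbb R^n}\max_{v\in\mathbb R^d}\ \{f(u)+\langle u,\mathcal Av\rangle-g(v)\},$$

where $v=(v_1,\dots,v_m)$ with $v_i\in\mathbb R^{d_i}$, $\mathcal Av=\sum_iA_iv_i$ and $g(v)=\sum_ig_i(v_i)$. Each $g_i$ is proper, lower semicontinuous and convex.

A *call* is one evaluation of $(\operatorname{prox}^{g_1}_{\sigma_1}(x_1),\dots,\operatorname{prox}^{g_m}_{\sigma_m}(x_m))$. PAPC makes one call per iteration. A *method* is a deterministic procedure that knows $f$ and $\mathcal A$ and learns about $g$ only through calls. It may choose new points $x_i$ and new step sizes $\sigma_i>0$ at every call.

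### 2.2 The Standing Assumption

Except in Section 4.3, $\mathcal A$ is injective, and $f$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, where $0<\mu\le L$. Put $\chi=L/\mu$. The dual problem is

$$\min_v\ \{\Phi(v)+g(v)\},\qquad \Phi(v):=f^*(-\mathcal Av).$$

It has a unique solution $v^*$, and $u^*=\nabla f^*(-\mathcal Av^*)$ completes the saddle-point.

Fix $A_1,\dots,A_m,\mu,L$ and $\varepsilon\in(0,1)$. Let $\mathcal N(\varepsilon)$ be the least number of calls with which some method finds $v$ satisfying

$$\|\mathcal A(v-v^*)\|\le\varepsilon,\quad\text{for all } f,g \text{ such that } \|\mathcal Av^*\|\le1 .$$

The point $u=\nabla f^*(-\mathcal Av)$ then satisfies $\|u-u^*\|\le\varepsilon/\mu$. The radius $1$ is a normalization, since $f,g$ may be replaced by $t^{-2}f(t\,\cdot),t^{-2}g(t\,\cdot)$.

### 2.3 The Index

Let $\mathcal B=(\mathcal A^T\mathcal A)^{-1}\mathcal A^T$, and let $B_i$ be its $i$-th block of rows, so that $B_i\mathcal Av=v_i$. Define

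$$\mathfrak h_i:=\max\{k\le d_i:\ \sqrt\chi\,s_k(A_i)\,s_k(B_i)\ge k\},\qquad \mathfrak h:=\sum_{i=1}^m\mathfrak h_i,\qquad \kappa:=\chi\sum_{i=1}^m\|A_i\|^2\|B_i\|^2 .$$

Since $B_iA_i=I$, we have $1\le\mathfrak h_i\le\min\{d_i,\sqrt\kappa\}$ and $\chi\le\kappa$.

### 2.4 The Algorithm

Put $j_i=\min\{\mathfrak h_i+1,d_i\}$. We use the fixed step sizes

$$\sigma_i=\sqrt{\mu L}\ s_{j_i}(B_i)/s_{j_i}(A_i).$$

Taking $v_i/\sqrt{\sigma_i}$ as the new variable multiplies $A_i$ by $\sqrt{\sigma_i}$ and divides $B_i$ by it. This changes neither $\mathfrak h_i$, $\kappa$ nor the measure of accuracy. In describing and analyzing the algorithm we may therefore assume that all $\sigma_i=1$, that is,

$$s_{j_i}(A_i)=\sqrt{\mu L}\ s_{j_i}(B_i).\tag{2.1}$$

Let $\Pi_i$ be the orthogonal projector of $\mathbb R^{d_i}$ whose kernel is spanned by the first $\mathfrak h_i$ right singular vectors of $A_i$ and the first $\mathfrak h_i$ left singular vectors of $B_i$. The kernel of $\Pi=\operatorname{Diag}[\Pi_1,\dots,\Pi_m]$ has dimension $r$, with $1\le r\le2\mathfrak h$. Put $\ell=1/(2\mathfrak h)$.

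The Peaceman-Rachford map

$$T=(2\operatorname{prox}^\Phi_1-I)\circ(2\operatorname{prox}^g_1-I)$$

costs one call. It fixes $z^*=v^*-\nabla\Phi(v^*)$, and $\operatorname{prox}^g_1(z^*)=v^*$. We may assume $\Pi\neq0$. Otherwise, append a dummy coordinate on which $\Pi$ is the identity and on which $T$, $z^*$ and the starting point vanish.

> **GCG: Gaussian Centers of Gravity**
>
> **Initialization.** Set $z^0=-\nabla\Phi(0)$, $R=4\sqrt{\kappa/\mu}$, $\Omega=\mathbb B(z^0,R)$, $c=\Pi z^0$, $\eta=\varepsilon/(4\kappa\sqrt{\kappa\mu})$ and $N_0=1448\,\mathfrak h$.
>
> **General Stage.**
>
> 1. Let $\pi$ be the product of Lebesgue measure on $(I-\Pi)\Omega$ and the Gaussian measure on $\operatorname{ran}\Pi$ with mean $c$ and covariance $\varsigma^2I$, where $\varsigma=\sqrt\ell R/24$. Let $Q_0$ be the whole space.
> 2. For $t=1,\dots,N_0$, let $z_t$ be the centroid of $\pi$ restricted to $Q_{t-1}$, and compute $\xi_t=z_t-Tz_t$. If $\|\xi_t\|\le\eta$, stop and return $\operatorname{prox}_1^g(z_t)$. Otherwise set $Q_t=\{z\in Q_{t-1}:\langle\xi_t,z_t-z\rangle\ge0\}$.
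> 3. Replace $\Omega$ by $\Omega^+=\{z\in\Omega:\gamma_t(z)\le0,\ t=1,\dots,N_0\}$, where
> $$\gamma_t(z)=\tfrac12\|\xi_t\|^2-2\langle\xi_t,z_t-z\rangle+\tfrac\ell2\|\Pi(Tz_t-z)\|^2 .$$
> 4. If $\operatorname{diam}\Pi\Omega^+\le R/2$, halve $R$ and move $c$ to any point of $\Pi\Omega^+$.

The set $\Omega$ is always compact and convex, and $\Pi\Omega\subset\mathbb B(c,R)$.

## 3 Complexity Results

### 3.1 The Upper Bound

We need three facts. In the last two, $\mathbb P$ is the centered Gaussian measure with covariance $\varsigma^2I$.

**Fact 1 - Central cuts** [10, Lemma 5.12]. For a probability measure with a log-concave density, each side of a hyperplane through the centroid has measure between $1/e$ and $1-1/e$.

**Fact 2 - Šidák's inequality** [15]. For finitely many slabs $\Sigma_t=\{\zeta:|\langle\xi_t,\zeta\rangle|\le\beta_t\}$, we have $\mathbb P(\bigcap_t\Sigma_t)\ge\prod_t\mathbb P(\Sigma_t)$.

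**Fact 3 - Shifts.** If $\Sigma=-\Sigma$, then $\mathbb P(x+\Sigma)\ge e^{-\|x\|^2/(2\varsigma^2)}\,\mathbb P(\Sigma)$. This follows by averaging the density at $x\pm\zeta$ and using $\cosh\ge1$.

The first lemma says that, outside $r$ known directions, $T$ gains a fraction $\ell$ of the squared distance to $z^*$.

**Lemma 3.1.** *We have $\|z^0-z^*\|\le2\sqrt{\kappa/\mu}$. Moreover, for every $z$:*

(i) $\|Tz-z^*\|^2+\ell\,\|\Pi(Tz-z^*)\|^2\le\|z-z^*\|^2$.

(ii) $\|\mathcal A(\operatorname{prox}_1^g(z)-v^*)\|\le4\kappa\sqrt{\kappa\mu}\,\|z-Tz\|$.

*Proof.* If $\mathfrak h_i=d_i$, then $\Pi_i=0$. Otherwise $\|A_i\Pi_i\|\le s_{j_i}(A_i)$ and $\|\Pi_iB_i\|\le s_{j_i}(B_i)$, while (2.1) and the maximality of $\mathfrak h_i$ give

$$s_{j_i}(A_i)^2/\mu=L\,s_{j_i}(B_i)^2=\sqrt\chi\,s_{j_i}(A_i)s_{j_i}(B_i)<\mathfrak h_i+1\le2\mathfrak h_i .$$

From $B_iA_i=I$ we get $s_{j_i}(A_i)\ge1/\|B_i\|$ and $s_{j_i}(B_i)\ge1/\|A_i\|$. Hence (2.1) also gives $1/\mu\le\sqrt\chi\|B_i\|^2$ and $L\le\sqrt\chi\|A_i\|^2$ for every $i$. Summing over the blocks, we obtain

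$$\|\mathcal A\Pi\|^2\le2\mathfrak h\mu,\qquad \|\Pi\mathcal B\|^2\le2\mathfrak h/L,\qquad \|\mathcal A\|^2\le\kappa\mu,\qquad\|\mathcal B\|^2\le\kappa/L.\tag{3.1}$$

For any $v$, let $u=\nabla f^*(-\mathcal Av)$, $\delta=v-v^*$ and $\delta'=\nabla\Phi(v)-\nabla\Phi(v^*)=-\mathcal A^T(u-u^*)$. The number $\omega=\langle\delta,\delta'\rangle$ equals $\langle\nabla f(u)-\nabla f(u^*),u-u^*\rangle$, so

$$\max\{\|\mathcal A\delta\|^2/L,\ \mu\|u-u^*\|^2\}\le\omega\le\|\mathcal A\delta\|^2/\mu .$$

Since $\delta=\mathcal B\mathcal A\delta$, (3.1) bounds $\|\Pi\delta\|^2$ and $\|\Pi\delta'\|^2$ by $2\mathfrak h\omega$. It also bounds $\|\delta\|^2$ and $\|\delta'\|^2$ by $\kappa\omega$. Thus

$$\ell\,\|\Pi(\delta-\delta')\|^2\le4\omega,\qquad\|\delta-\delta'\|^2\le4\kappa\omega.\tag{3.2}$$

For $v=0$ we have $\delta-\delta'=z^0-z^*$ and $\omega\le1/\mu$, which proves the first claim.

Now let $w=2\operatorname{prox}^g_1(z)-z$ and $w^*=2v^*-z^*$, and take $v=\operatorname{prox}^\Phi_1(w)$. Then $w-w^*=\delta+\delta'$ and $Tz-z^*=\delta-\delta'$. As $2\operatorname{prox}^g_1-I$ is nonexpansive,

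$$\|Tz-z^*\|^2+4\omega=\|w-w^*\|^2\le\|z-z^*\|^2 .$$

By (3.2) this proves (i). It also shows that

$$\|Tz-z^*\|\le(1+1/\kappa)^{-1/2}\|z-z^*\|\le\big(1-\tfrac1{4\kappa}\big)\|z-z^*\|.$$

Therefore $\|\operatorname{prox}^g_1(z)-v^*\|\le\|z-z^*\|\le4\kappa\|z-Tz\|$, and (3.1) gives (ii). □

The second lemma shows that every stage makes progress in the range of $\Pi$ or in its kernel. This is why the two costs add rather than multiply. We write $\operatorname{vol}$ for $r$-dimensional volume.

**Lemma 3.2.** *Suppose that $\Omega\supset\mathbb B(z^*,\eta/5)$ and that a stage is completed without stopping. Then:*

(i) $\Omega^+\supset\mathbb B(z^*,\eta/5)$.

(ii) *Either $R$ is halved, or $\operatorname{vol}((I-\Pi)\Omega^+)\le2^{-r}\operatorname{vol}((I-\Pi)\Omega)$.*

*Proof.* (i) At $z_t$, Lemma 3.1(i) reads

$$\|\xi_t\|^2-2\langle\xi_t,z_t-z^*\rangle+\ell\|\Pi(Tz_t-z^*)\|^2\le0.$$

For $\|w\|\le\eta/5\le\|\xi_t\|/5$ it follows that

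$$\gamma_t(z^*+w)\le-\tfrac12\|\xi_t\|^2+2\|\xi_t\|\|w\|+\ell\|w\|^2\le0 .$$

(ii) If $R$ is not halved, there are $z',z''\in\Omega^+$ with $\|\Pi(z'-z'')\|>R/2$. Because of the quadratic term in $\gamma_t$, their midpoint $\bar z$ satisfies $\gamma_t(\bar z)\le-\ell R^2/32$ for all $t$. By convexity, $\gamma_t\le-\ell R^2/64$ on the set $\Omega'=\frac12(\Omega^++\bar z)\subset\Omega$. For $z\in\Omega'$ this yields

$$\langle\xi_t,z_t-z\rangle\ge\frac12\Big(\frac{\|\xi_t\|^2}2+\frac{\ell R^2}{64}\Big)\ge\frac{\sqrt\ell R}{\sqrt{128}}\|\xi_t\|\ge2\varsigma\|\xi_t\| .$$

Hence $z+\Sigma\subset Q_{N_0}$, where

$$\Sigma=\{\zeta\in\operatorname{ran}\Pi:\ |\langle\xi_t,\zeta\rangle|\le2\varsigma\|\xi_t\|,\ t=1,\dots,N_0\}.$$

Each of these slabs has Gaussian measure at least $0.95$, and $\|\Pi z-c\|\le R$. By Facts 2 and 3, the fiber of $Q_{N_0}$ over any point of $(I-\Pi)\Omega'$ has measure at least $0.95^{N_0}e^{-288/\ell}$ under the Gaussian factor of $\pi$. Integrating over the fibers and applying Fact 1 to the $N_0$ cuts, we get

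$$2^{-r}\operatorname{vol}((I-\Pi)\Omega^+)\,0.95^{N_0}e^{-288/\ell}\le\pi(Q_{N_0})\le(1-1/e)^{N_0}\operatorname{vol}((I-\Pi)\Omega).$$

Now $(1-1/e)/0.95<e^{-0.4}$ and $N_0\ge4r+720/\ell$. The ratio of the two volumes is thus at most $2^re^{-1.6r}\le2^{-r}$. □

**Theorem 3.1.** *Under the standing assumption, for every $\varepsilon\in(0,1)$,*

$$\mathcal N(\varepsilon)\le1448\,\mathfrak h\,\Big(1+2\log_2\frac{80\kappa^2}{\varepsilon}\Big).$$

*Proof.* By Lemma 3.1(ii), the point returned by GCG has the required accuracy. By Lemmas 3.1 and 3.2(i), $\Omega$ contains $\mathbb B(z^*,\eta/5)$ as long as the method runs. The initial radius is $80\kappa^2/\varepsilon$ times $\eta/5$, and neither $R$ nor $\Omega$ ever grows. So each alternative in Lemma 3.2(ii) occurs at most $\log_2(80\kappa^2/\varepsilon)$ times. A stage makes at most $N_0$ calls. □

### 3.2 The Lower Bound

A call with a very large step nearly minimizes $g$, so the difficulty cannot lie in $g$ alone. We use affine pieces whose slopes mix large and small eigenvectors of a matrix $M$ in equal parts. A Euclidean proximal step moves along the mixture, whatever its step size, while the solution moves essentially along the small eigenvectors.

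**Lemma 3.3.** *Let $M\succ0$ and $k\ge1$ satisfy $\lambda_{2k}(M)\lambda_{2k}(M^{-1})\ge(100k)^2$. Let $\rho>0$, and let $j\ge0$ be an integer. Consider a deterministic procedure that evaluates $\operatorname{prox}^h_\sigma(x)$ at no more than $jk$ adaptively chosen pairs $(x,\sigma)$. Then there are finite convex functions $h^+,h^-$ that give it identical answers, and for which the points $w^\pm=\operatorname{prox}_M^{h^\pm}(0)$ satisfy*

$$\|w^\pm\|_M\le3\rho,\qquad\|w^+-w^-\|_M=2\rho\,(100k)^{-j}.$$

*Proof.* Put $\theta=1/(100k)$. Since the step size is free, we may multiply $M$ and $h$ by a common constant, and we may replace $h$ by $t^2h(\cdot/t)$. So assume that

$$\lambda_{2k}(M)=\lambda_{2k}(M^{-1})=1/\nu,\qquad\nu\le\theta,\qquad\rho=\sqrt\nu .$$

Let $\mathcal P$ and $\mathcal Q$ be spanned by eigenvectors for the $2k$ largest and the $2k$ smallest eigenvalues of $M$. Then $\mathcal P\perp\mathcal Q$, $M^{-1}\preceq\nu I$ on $\mathcal P$, and $M\preceq\nu I$ on $\mathcal Q$.

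Let $\psi(v)=4\|v\|-8$. Call a finite convex function $h$ *admissible* if $h(v)=\psi(v)$ whenever $\|v\|\ge8$. Such a function lies above all tangent planes of $\psi$ and is at most $24$ on $\mathbb B(0,8)$. Hence

$$-8\le h(v)\le24+4\|v\|.\tag{3.3}$$

We prove the lemma by induction on $j$, adding the claims that $h^\pm$ are admissible and $\|w^\pm\|\le2$. For $j=0$, take a unit vector $q$ with $Mq=\nu q$, and let $h^\pm=\max\{\psi,\mp\nu\langle q,\cdot\rangle\}$. Then $w^\pm=\pm q$. Now let $j\ge1$. We may assume that the procedure makes exactly $jk$ calls.

*Step 1: the first $k$ calls.* Let $x_t$ be the $t$-th query point. Choose $p_t\in\mathcal P$ and $q_t\in\mathcal Q$, both of norm $k^{-1/2}$, orthogonal to $x_1,\dots,x_t$ and to the earlier $p_s,q_s$. This imposes at most $2k-1$ conditions in each space. Put

$$y_t=2\sum_{s<t}p_s+p_t-q_t,\qquad G_t=\max\{\psi,\langle y_1,\cdot\rangle,\dots,\langle y_t,\cdot\rangle\}.$$

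Answer with the proximal point $v_t$ of $G_t$, for the requested step size. Projection onto $V_t=\operatorname{span}\{x_t,y_1,\dots,y_t\}$ does not increase the proximal objective, so $v_t\in V_t$.

After $k$ calls, set

$$a=2\sum_{t\le k}p_t,\qquad b=\sum_{t\le k}q_t,\qquad\bar v=b-M^{-1}a .$$

Then $\|a\|=2$, $\|b\|=1$, $\|y_t\|\le2$, $\|a-y_t\|\le2$, $\|Mb\|\le\theta$ and $\|\bar v-b\|\le2\theta$. The space $V_t$ is orthogonal to $p_t+q_t$, and to $p_s,q_s$ for $s>t$. Therefore

$$\langle y_s,v_t\rangle=\langle a,v_t\rangle\quad(t\le s\le k),\qquad\text{whereas}\qquad\langle a-y_t,b\rangle=1/k=100\theta.\tag{3.4}$$

*Step 2: inserting a smaller instance.* For an admissible $h'$ define

$$\widehat h(v)=\langle a,v\rangle-50\theta-\langle Mb,v-\bar v\rangle+\theta^2h'\Big(\frac{v-\bar v}\theta\Big),\qquad h=\max\{G_k,\widehat h\}.$$

By (3.3) and $\|\bar v\|\le1.02$,

$$\widehat h(v)\le\langle a,v\rangle-50\theta+5\theta\|v-\bar v\|+24\theta^2\le\langle a,v\rangle-44\theta+5\theta\|v\| .$$

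Thus $\widehat h\le\langle a,\cdot\rangle$ on $\mathbb B(0,8)$. For $\|v\|\ge8$, both $\widehat h(v)$ and $\langle y_t,v\rangle$ are at most $3\|v\|\le\psi(v)$. So $h$ is admissible, and (3.4) gives $h(v_t)=G_t(v_t)$. Since $h\ge G_t$ everywhere, $v_t$ is also the proximal point of $h$. The first $k$ answers are therefore correct for $h$, whichever $h'$ is used.

Let $D=\mathbb B(\bar v,8\theta)$. For $v\in D$ we have $\|v-b\|\le10\theta$, so (3.3) and (3.4) give

$$\widehat h(v)-\langle y_t,v\rangle\ge(100\theta-20\theta)-50\theta-16\theta^2>0 .$$

Also $\|v\|\le1.1$, so $\psi(v)\le-3.6<\langle y_t,v\rangle$. Hence $h=\widehat h$ on a neighborhood of $D$. Outside $D$, the function $h$ does not depend on $h'$. There it equals the known function $h_0$ obtained from one fixed admissible $h'$.

*Step 3: the remaining calls.* A call to $h$ can be simulated by one call to $h'$, as follows. That call gives the proximal point of $\widehat h$. If this point lies in $D$, it is the proximal point of $h$, because local minimizers of convex functions are global. If it does not, the same reasoning shows that the proximal point of $h$ lies outside $D$, and so equals that of $h_0$.

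The rest of the procedure is thus a procedure with $(j-1)k$ calls to $h'$. The induction hypothesis supplies $h'^\pm$ and $w'^\pm$, and the corresponding functions $h^\pm$ give identical answers.

Put $w^\pm=\bar v+\theta w'^\pm\in D$. Since $a-Mb=-M\bar v$ and $-Mw'^\pm\in\partial h'^\pm(w'^\pm)$, we have

$$\partial h^\pm(w^\pm)=-M\bar v+\theta\,\partial h'^\pm(w'^\pm)\ni-Mw^\pm .$$

This means that $w^\pm=\operatorname{prox}_M^{h^\pm}(0)$. Finally, $\|\bar v\|_M^2=\|b\|_M^2+\|a\|_{M^{-1}}^2\le5\nu$. Therefore $\|w^\pm\|_M\le(\sqrt5+3\theta)\sqrt\nu\le3\rho$ and $\|w^\pm\|\le2$, while $w^+-w^-=\theta(w'^+-w'^-)$. This completes the induction. □

**Theorem 3.2.** *Under the standing assumption, fix a block $i$ and suppose that $k:=\lfloor\mathfrak h_i/(2m+100)\rfloor\ge1$. Then, for every $\varepsilon\in(0,1)$,*

$$\mathcal N(\varepsilon)\ge\frac{k}{\ln(100k)}\,\ln\frac1{300\,k\sqrt\chi\,\varepsilon}.$$

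*The bound holds even for methods that know every $g_l$ with $l\ne i$.*

*Proof.* Let $U\subset\operatorname{ran}\mathcal A$ be spanned by the first $2k$ right singular vectors of $B_i$. Take $f(u)=\frac12\|u\|_F^2$, where $F=LI$ on $U$ and $F=\mu I$ on $U^\perp$. For $l\ne i$, let $g_l$ be the indicator function of the subspace $B_lU$. Put $W=\sum_{l\ne i}A_lB_lU$.

Minimizing the dual objective over the blocks $l\neq i$ leaves $g_i(v_i)+\frac12\|v_i\|_M^2$, where

$$\|v_i\|_M^2:=\min_{w\in W}\|A_iv_i+w\|^2_{F^{-1}} .$$

Since $\mathcal A$ is injective, $M\succ0$ and the minimizing vector $v$ is a linear function of $v_i$. It satisfies

$$\mu\|v_i\|_M^2\le\|\mathcal Av\|^2\le L\|v_i\|_M^2.\tag{3.5}$$

We check the hypothesis of Lemma 3.3. Every $u\in U$ satisfies $u=\mathcal A\mathcal Bu\in A_iB_iu+W$. Hence

$$\|B_iu\|_M^2\le\frac{\|u\|^2}{L}\le\frac{\|B_iu\|^2}{L\,s_{2k}(B_i)^2}.$$

As $\dim B_iU=2k$, this gives $\lambda_{2k}(M^{-1})\ge L\,s_{2k}(B_i)^2$.

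Next, $\|v_i\|_M^2=\|A_iv_i\|^2/\mu$ whenever $A_iv_i\perp U+W$. This condition defines a subspace of codimension at most $2km$. By the Courant-Fischer theorem, $\lambda_{2k}(M)\ge s_{2k(m+1)}(A_i)^2/\mu$. Since $2k(m+1)\le\mathfrak h_i$,

$$\lambda_{2k}(M)\lambda_{2k}(M^{-1})\ge\chi\,s_{\mathfrak h_i}(A_i)^2s_{\mathfrak h_i}(B_i)^2\ge\mathfrak h_i^2\ge(100k)^2 .$$

Suppose that a method reaches accuracy $\varepsilon$ within $N$ calls. Apply Lemma 3.3 with $j=\lceil N/k\rceil$ and $\rho=1/(3\sqrt L)$, and take $g_i=h^\pm$. By (3.5), the two dual solutions satisfy

$$\|\mathcal Av^\pm\|\le1,\qquad\|\mathcal A(v^+-v^-)\|\ge\frac{2\,(100k)^{-j}}{3\sqrt\chi}.$$

The method returns the same point on both instances, so $3\sqrt\chi\,\varepsilon\ge(100k)^{-j}$. Together with $N\ge k(j-1)$, this proves the theorem. □

**Corollary 3.1.** *There are absolute constants $c_1,c_2>0$ with the following property. Under the standing assumption, if $\max_i\mathfrak h_i\ge2m+100$ and $\varepsilon\le\kappa^{-2}$, then*

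$$\frac{c_1\,\mathfrak h}{m^2\ln\mathfrak h}\,\ln\frac1\varepsilon\ \le\ \mathcal N(\varepsilon)\ \le\ c_2\,\mathfrak h\,\ln\frac1\varepsilon .$$

*Proof.* Here $\kappa\ge10^4$, so the upper bound follows from Theorem 3.1. In Theorem 3.2 take the block with the largest index. Then $k\ge\mathfrak h/(204m^2)$ and $100k\le\min\{\mathfrak h,\sqrt\kappa\}$, so $300k\sqrt\chi\le3\kappa\le\varepsilon^{-3/4}$. □

**Remark 3.1.** The lower bound needs some restriction, since one call solves the problem when $m=1$, $\chi=1$ and $\mathcal A^T\mathcal A=I$. We have not tried to optimize the threshold $2m+100$. We do not know whether the factor $\ln\mathfrak h$ can be removed, what the exact dependence on $m$ is, or whether randomization helps.

## 4 Composite Minimization via the Index

### 4.1 The Proximal Map of a Sum of Compositions

Let $H_i=g_i^*$ and $f=\frac12\|\cdot-x\|^2$, so that $\chi=1$. By the Moreau identity, a call amounts to one proximal step on each $H_i$. The point $u^*=x-\mathcal Av^*$ is the proximal point at $x$ of $\sum_iH_i(A_i^T\cdot)$. Thus $\mathcal N(\varepsilon)$ is the cost of computing, within $\varepsilon$, the map that PAPC avoids, given that $\|u^*-x\|\le1$.

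- **Differences.** Let $m=1$, and let $\mathcal A^T:\mathbb R^{d+1}\to\mathbb R^d$ be the forward difference operator. Its singular values are $2\sin\frac{j\pi}{2(d+1)}$ for $j=1,\dots,d$. Hence $s_k(\mathcal A)s_k(\mathcal B)=\cot\frac{k\pi}{2(d+1)}$, which gives $\mathfrak h\sim\sqrt{2d/\pi}$ and $\sqrt\kappa\sim2d/\pi$. For large $d$, the worst-case cost per digit over all convex $H_1$ lies between $\sqrt d/\ln d$ and $\sqrt d$, up to constants. The splitting and cutting-plane bounds both have order $d$.

- **Two isometries.** Let $A_1,A_2$ be isometries with $d_1=d_2$, whose ranges meet only at $0$ and have principal angles $\vartheta_1\le\vartheta_2\le\cdots$. Each term alone costs one call. With $C=A_1^TA_2$ we have $B_1B_1^T=(I-CC^T)^{-1}$, so $s_k(B_1)=1/\sin\vartheta_k$, and likewise for $B_2$. The cost of the sum is therefore governed by $\mathfrak h_1=\mathfrak h_2=\max\{k:k\sin\vartheta_k\le1\}$.

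### 4.2 Changing the Metric of a Proximal Map

Let $M\succ0$ be a $d\times d$ matrix. Take $m=1$, $\mathcal A=M^{1/2}$, $f=\frac12\|\cdot\|^2$ and $g=h(x+\cdot)$. Then $x+v^*=\operatorname{prox}^h_M(x)$, and accuracy is measured in the $M$-norm. Theorems 3.1 and 3.2 thus bound the cost of obtaining $\operatorname{prox}^h_M$ from Euclidean proximal maps of $h$, with

$$\mathfrak h=\max\{k:\ \lambda_k(M)\ge k^2\lambda_{d+1-k}(M)\}.$$

### 4.3 Minimization without Strong Convexity

We now drop the standing assumption. Let $f$ be convex with an $L_f$-Lipschitz gradient, let $\|\mathcal A\|\le1$, and let $H=g^*$ be $1$-Lipschitz. Suppose that

$$\mathcal F(u)=f(u)+H(\mathcal A^Tu)$$

has a minimizer in $\mathbb B(0,1)$. The estimate of [6] gives accuracy $\varepsilon$ after $O((1+L_f)/\varepsilon)$ calls. Theorem 3.1 improves this count when the singular values of $\mathcal A$ decay. Here we prove only an upper bound.

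**Corollary 4.1.** *In this setting, for every $\varepsilon\in(0,1)$, a point $u$ with $\mathcal F(u)-\min\mathcal F\le3\varepsilon/2$ can be found with*

$$O\Big(\Big[\min_{1\le j\le d}\Big\{j+\frac{s_j(\mathcal A)}\varepsilon\Big\}+\sqrt{\frac{L_f}\varepsilon}\,\Big]\ln\frac{2+L_f}\varepsilon\Big)$$

*calls, where $s_j(\mathcal A)=0$ for $j>\operatorname{rank}\mathcal A$.*

*Proof.* Put $\mu=\varepsilon$ and $L=L_f+\varepsilon$. Regard $g$ as a single block, and consider (M) with the data

$$\tilde f(u,u')=f(u)+\tfrac\varepsilon2\|u\|^2+\tfrac L2\|u'\|^2,\qquad\tilde{\mathcal A}v=(\mathcal Av,\sqrt{\varepsilon L}\,v).$$

The standing assumption holds, and

$$\sqrt\chi\,s_k(\tilde{\mathcal A})s_k(\tilde{\mathcal B})\le s_k(\mathcal A)/\varepsilon+\sqrt{L/\varepsilon}.$$

Hence $\mathfrak h\le\max\{j,\ s_j(\mathcal A)/\varepsilon+\sqrt{L/\varepsilon}\}$ for every $j$, and $\sqrt\kappa\le1/\varepsilon+\sqrt{L/\varepsilon}$.

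Eliminating $u'$ shows that the $u$-component $\tilde u$ of the saddle-point minimizes

$$\tilde{\mathcal F}(u)=f(u)+\tfrac\varepsilon2\|u\|^2+\max_v\big\{\langle u,\mathcal Av\rangle-g(v)-\tfrac\varepsilon2\|v\|^2\big\}.$$

This function has an $(L+1/\varepsilon)$-Lipschitz gradient. Since $\operatorname{dom}g\subset\mathbb B(0,1)$, we have $\mathcal F\le\tilde{\mathcal F}+\varepsilon/2$, and the dual solution satisfies $\|\tilde{\mathcal A}\tilde v\|\le\sqrt{1+\varepsilon L}$. The bound on a minimizer of $\mathcal F$ gives $\min\tilde{\mathcal F}\le\min\mathcal F+\varepsilon/2$.

Apply Theorem 3.1 with relative accuracy $\varepsilon^2/(1+\varepsilon L)$. Within the stated number of calls it yields $u$ with $\|u-\tilde u\|\le\varepsilon/\sqrt{1+\varepsilon L}$. Then $\tilde{\mathcal F}(u)\le\min\tilde{\mathcal F}+\varepsilon/2$, and the claim follows. □

For example, if $s_j(\mathcal A)\le j^{-\alpha}$ with $0<\alpha\le1$, and $L_f$ is fixed, the count is $O(\varepsilon^{-1/(1+\alpha)}\ln(2/\varepsilon))$ in every dimension.

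## References

[1] O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.*, 48:499–523, 1986.

[2] S. Becker, J. Fadili, and P. Ochs. On quasi-Newton forward-backward splitting: proximal calculus and convergence. *SIAM J. Optim.*, 29(4):2445–2481, 2019.

[3] P. Chen, J. Huang, and X. Zhang. A primal-dual fixed point algorithm for convex separable minimization with applications to image restoration. *Inverse Problems*, 29(2):025011, 2013.

[4] L. Condat, A. Sadiev, and P. Richtárik. A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization. arXiv:2604.09245, 2026.

[5] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811, 2022.

[6] Y. Drori, S. Sabach, and M. Teboulle. A simple algorithm for a class of nonsmooth convex-concave saddle-point problems. *Oper. Res. Lett.*, 43(2):209–214, 2015.

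[7] P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas-Rachford splitting and ADMM. *IEEE Trans. Automat. Control*, 62(2):532–544, 2017.

[8] J. Langford and J. Shawe-Taylor. PAC-Bayes & margins. In *Advances in Neural Information Processing Systems 15*, 2002.

[9] A. Yu. Levin. On an algorithm for the minimization of convex functions. *Soviet Math. Dokl.*, 6:286–290, 1965.

[10] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 30(3):307–358, 2007.

[11] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York, 1983.

[12] D. J. Newman. Location of the maximum on unimodal surfaces. *J. ACM*, 12(3):395–398, 1965.

[13] Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Programming*, 185:1–35, 2021.

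[14] A. Salim, L. Condat, D. Kovalev, and P. Richtárik. An optimal algorithm for strongly convex minimization under affine constraints. In *Proceedings of AISTATS*, 2022.

[15] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, 62:626–633, 1967.

[16] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *Advances in Neural Information Processing Systems 29*, 2016.
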